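# Forward regression for Cox models with unbounded effects: likelihood increments at the optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The screening property of forward regression in the Cox model rests on a lower bound for the gain in log partial likelihood at an underfitted model. Hong, Zheng and Li proved such a bound over models of size $\rho$. Its deviation term is $(n\rho^2\ln p)^{1/2}$, and it requires $\rho^4\ln p=o(n)$, bounded linear predictors and marginally visible signals. We prove a bound with deviation term $\rho\ln p$ that holds once $n\gtrsim\rho\ln p$. It needs no marginal signal, and its constants are free of the effect sizes: the standard deviation of the linear predictor may be of order $n$. As a consequence, forward regression finds all $s$ active covariates in $O(s)$ steps if $n\min(1,\beta_{\min}^2)\gtrsim s\ln p$, without independence between active and inactive covariates. Two examples show that the deviation term, the signal condition and the range of effect sizes cannot be improved in order.

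**Keywords:** Cox–Snell residuals, extended Bayesian information criterion, forward selection, partial likelihood, sure screening

## 1. Introduction

Survival studies often record far more covariates ($p$) than subjects ($n$), and only a small number $s$ of the covariates affect the hazard. Forward regression looks for them by adding, one at a time, the covariate that most increases the partial likelihood.

Hong, Zheng and Li [1] gave a high-dimensional theory for this procedure. Their main theorem states that every underfitted model of size below $\rho$ can be improved by at least

$$c_1n^{1-2\alpha}-c_2\sqrt{n\rho^2\ln p}.\tag{1}$$

Here $n^{-\alpha}$ bounds from below the marginal association of each active covariate with the outcome. The theorem also assumes $\rho^4\ln p=o(n)$, bounded covariates, a sign condition, and bounded $l_1$ norms for all least false coefficients. It gives screening in $O(n^{2\alpha}\ln n)$ steps, which confines $\alpha$ to $(0,1/8)$. The count falls to $O(s)$ if the active and inactive covariates are independent.

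More is known for least squares [2, 3, 4]. In particular, Kozbur [4] obtained $O(s)$ selections and squared error $O(s\ln p/n)$ from sparse eigenvalues alone. Greedy methods for general concave objectives are analyzed in [5, 6, 7, 8], with guarantees that deteriorate with a restricted condition number. For the Cox model, the closest later work we know is that of Lin, Cheng and Ing [9]. They prove convergence rates and selection consistency for another selection rule, the Chebyshev greedy algorithm.

Condition number arguments meet a specific obstacle in the Cox model. If the linear predictor has large variance $B^2$, the information in the direction of the true coefficient vector is $O(B^{-2})$, while in other directions it can stay of order one. The condition number therefore diverges even for independent normal covariates with a growing number of unit coefficients.

We overcome this obstacle for the unmodified procedure of [1]. First, we replace (1) by a bound with deviation term $\rho\ln p$, valid for $\rho\ln p\lesssim n$ and uniformly over $B\lesssim n$. Second, we show that $O(s)$ steps suffice throughout this range. Third, we show that the procedure can fail when $n\beta_{\min}^2$ is a small multiple of $s\ln p$, so our signal condition has the right order.

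The main new tools are a deterministic entropy inequality for the residuals of an arbitrary Cox fit, and logarithmic bounds on the partial likelihood far from the truth. We combine them with several known ideas: the passage from a likelihood gap to a large score [5], grouping coefficients by magnitude [6], the small-ball method [10], and Hellinger martingales [11].

Section 2 describes the procedure, and Section 3 states the conditions and results. Section 4 gives the examples, and Section 5 discusses limitations. All proofs are in the appendix.

## 2. Forward regression by partial likelihood

We observe iid triples $(Y_i,\delta_i,X_i)$, $i\le n$. Here $Y_i$ is the smaller of the survival and censoring times, $\delta_i$ is the event indicator, and $X_i\in\mathbb R^p$. The two times are independent given $X_i$, and the end of the study counts as censoring. The hazard is

$$\lambda(t\mid X)=\lambda_0(t)\exp(\beta_0^\top X),$$

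with cumulative baseline $\Lambda_0$. Each covariate has mean zero and variance one. Let $\mathcal M$ be the support of $\beta_0$, let $s=|\mathcal M|\ge1$, and let $\beta_{\min}=\min_{j\in\mathcal M}|\beta_{0j}|$.

Let $i_1,\dots,i_d$ be the subjects with events, in time order, and let $R_k=\{l:Y_l\ge Y_{i_k}\}$. The log partial likelihood is

$$\ell(\beta)=\sum_{k=1}^d\Big\{\beta^\top X_{i_k}-\ln\sum_{l\in R_k}e^{\beta^\top X_l}\Big\}.$$

Write $\hat\ell(S)$ for its supremum over vectors supported on $S$, and $\hat\beta_S\in\mathbb R^p$ for a maximizer. The increment due to covariate $j$ is

$$\Delta_j(S)=\hat\ell(S\cup\{j\})-\hat\ell(S).$$

Starting from $S_0=\emptyset$, forward regression forms $S_{k+1}$ by adding an index $j\notin S_k$ that maximizes $\Delta_j(S_k)$. The extended BIC rule of [1, 12], with parameter $\eta$, returns $\hat{\mathcal M}=S_k$ at the first $k$ for which

$$2\max_j\Delta_j(S_k)<\ln d+2\eta\ln p.$$

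## 3. Theoretical Properties

Fix an integer $\rho\ge s$. Let $\mathcal V$ be the set of vectors with at most $\rho$ nonzero coordinates outside $\mathcal M$. Write $\|\cdot\|$ for the Euclidean norm, and define

$$\|v\|_\Sigma^2=\mathrm E(v^\top X)^2,\qquad B^2=1+\|\beta_0\|_\Sigma^2,\qquad \|v\|_*^2=\min_{t\in\mathbb R}\{\|v-t\beta_0\|_\Sigma^2+t^2\}.$$

Then $\|v\|_\Sigma/B\le\|v\|_*\le\|v\|_\Sigma$. The signal omitted by a model $S$ is measured by

$$D_S^2=\sum_{j\in\mathcal M\setminus S}\beta_{0j}^2.$$

### 3.1. Regularity conditions

Let $K\ge1$ be a constant.

(A) $\mathrm E\exp\{(v^\top X)^2/K^2\}\le2$ for all $v\in\mathcal V$ with $\|v\|_\Sigma\le1$.

(B) $\|v\|_\Sigma\ge\|v\|/K$ for $v\in\mathcal V$, and $\|v\|_\Sigma\le K\|v\|$ for $v$ supported on $\mathcal M$.

(C) $\mathrm E\{\delta\operatorname{var}(v^\top X\mid Y,\delta)\}\ge\|v\|_*^2/K^2$ for $v\in\mathcal V$.

(D) $\Pr(\beta_0^\top X\in J)\le K/B$ for every interval $J$ of length one.

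(E) $p\ge n\ge2$, $\rho\ln p\le c_0n$ and $B\le c_0n$, where $c_0>0$ is a sufficiently small constant depending only on $K$.

Conditions (A) and (B) are the usual tail and sparse eigenvalue conditions. The left side of (C) is the quadratic form of the Cox information matrix at the single point $\beta_0$. By (7) below it never exceeds $2\|v\|_*^2$, so $\|\cdot\|_*$ is the natural norm.

When $B$ is bounded, (D) holds trivially with $K\ge B$, and (C) is the standard information bound. Discrete covariates are allowed. For unbounded $B$, the two conditions can be verified as follows.

**Proposition 1.** *Assume (B) and $\Pr(\delta=1)\ge\pi>0$. Suppose that each unit-variance form $v^\top X$ with $v\in\mathcal V$, and each uncorrelated pair of such forms, has a density bounded by $K_0$. Then (C) and (D) hold with a constant depending only on $K_0$ and $\pi$.*

Every nondegenerate log-concave law satisfies the density assumption with a universal $K_0$ [13]. This includes the normal law and the uniform law on a cube. The coefficients, the baseline hazard and the dependence of censoring on $X$ are otherwise arbitrary.

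### 3.2. Main results

Unless stated otherwise, constants are positive and depend only on $K$.

**Theorem 1.** *Under (A)–(E), with probability at least $1-p^{-3\rho}-C/n$,*

$$\sum_{j\in\mathcal M\setminus S}\Delta_j(S)\ \ge\ c_1n\min(1,D_S^2)-c_2\rho\ln p\qquad\text{for all }|S|\le\rho.\tag{2}$$

*In particular, if $c_1n\min(1,\beta_{\min}^2)\ge2c_2\rho\ln p$, then on this event*

$$\min_{|S|\le\rho,\ \mathcal M\not\subset S}\ \max_{j\notin S}\Delta_j(S)\ \ge\ \frac{c_1n}{2}\min\Big(\beta_{\min}^2,\frac1s\Big).$$

*The term $C/n$ can be dropped if $|X_j|\le K$ for $j\in\mathcal M$.*

The bound (1) is informative for signals above $(\rho^2\ln p/n)^{1/4}$, whereas (2) needs only $(\rho\ln p/n)^{1/2}$. Theorem 1 also covers active covariates that have no marginal association with the outcome.

Condition (A) concerns joint tails, so it does not follow from the coordinatewise bounds in [1]. The next result shows that the smaller deviation term holds in that setting too.

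**Proposition 2.** *Suppose Conditions (A)–(G) of [1] hold for sets of size up to $2\rho$, and $\rho^4\ln p=o(n)$. Then, with probability tending to one, (1) can be replaced by $c_1n^{1-2\alpha}-c_2\rho\ln p$. Here $c_1,c_2$ depend on the constants in those conditions.*

We next bound the number of steps. No lower bound on the coefficients is needed.

**Theorem 2.** *There are an integer $c_3$ and a constant $c_4$ with the following property. If (A)–(E) hold with $\rho=c_3s$, then with probability at least $1-C/n$ the model $S=S_{c_3s}$ satisfies*

$$\ell(\beta_0)-\hat\ell(S)\le c_4s\ln p,\qquad D_S^2+\|\hat\beta_S-\beta_0\|_*^2\le c_4\frac{s\ln p}{n}.$$

**Corollary 1.** *Fix $\eta\ge0$ and assume the conditions of Theorem 2. Each of the following holds with probability at least $1-C/n$.*

*(i) (Screening.) We have $\min(1,D_{\hat{\mathcal M}}^2)\le c_5s\ln p/n$, where $c_5=c_5(K,\eta)$. Hence $\mathcal M\subset\hat{\mathcal M}$ whenever $n\min(1,\beta_{\min}^2)>c_5s\ln p$.*

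*(ii) (Model size.) Suppose $\eta\ge1+\kappa+5\ln n/\ln p$ with $\kappa>0$. There is an integer $c_6=c_6(K,\eta,\kappa)$ such that $|\hat{\mathcal M}|<c_6s$, provided (A)–(E) hold with $\rho=c_6s$.*

For example, all active coefficients may equal one while $s$ is a small multiple of $n/\ln p$. The $l_1$ condition of [1] allows only bounded $s$ in that case. Part (ii) applies to every $\eta>6$, and to every $\eta>1$ when $\ln n=o(\ln p)$.

## 4. Examples

Both examples have normal covariates, $\lambda_0=1$ and no censoring.

**Example 1.** Fix $g\in(0,1)$. To simplify notation, we use $s+1$ active covariates $X_0,\dots,X_s$. Let these, together with latent variables $F_+,F_-$ and $\xi_l$, be independent standard normal. Put

$$G=X_1+\dots+X_s,\qquad\gamma=\sqrt{g/s},\qquad a=(1+g)/\sqrt{gs}.$$

The inactive covariates, or decoys, form two groups $I_-$ and $I_+$, of sizes $2s$ and $p-3s-1$:

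$$Z_l=\gamma(aG\pm X_0+F_\pm)+\xi_l,\qquad l\in I_\pm.$$

Their variances are $1+O(1/s)$, and standardizing them does not affect the procedure. Let $\mu_\pm$ be the expected average of the $s$ largest among $|I_\pm|$ independent standard normals. Set

$$\sqrt n\,\beta_0^\top X=bG+\theta X_0,\qquad b=s\sqrt{\ln p},\qquad\theta=\frac{g}{1+g}\,\frac{\mu_+-\mu_-}{\gamma}.$$

Decoys are a familiar way of delaying greedy methods [8, 14]. Here they serve to hide a signal. About $s$ of them enter from each group, and their selection bias cancels the effect of $X_0$.

**Example 2.** Let $X\sim N(0,I_p)$ and $\beta_0=(b,1,0,\dots,0)^\top$.

**Theorem 3.** *(i) Fix $\eta>1$ and choose $g$ with $(1+g)^2<\eta$. Let $s\to\infty$, $p\ge n$ and $s^{10}\ln^4p=o(n)$. Example 1 satisfies (A)–(D) for every $\rho$, with $K$ depending only on $g$. Its sparse eigenvalues of order $O(s)$ are bounded, $B\to1$, and $n\beta_{\min}^2\asymp s\ln p$. Nevertheless,*

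$$\Pr\big(|\hat{\mathcal M}|\le4s\ \text{ and }\ \mathcal M\not\subset\hat{\mathcal M}\big)\to1.$$

*(ii) Example 2 satisfies (A)–(D) with a universal $K$. If $b/n\to\infty$, then $\max_j\Delta_j(\{1\})=o_p(n)$, although $D_{\{1\}}=1$.*

In part (i), the final model omits only $X_0$, and its increments are $O(\ln p)$. So the term $\rho\ln p$ in (2) cannot be replaced by $o(\rho\ln p)$, and the signal condition of Corollary 1 cannot be weakened in order. Part (ii) shows the same for the condition $B\lesssim n$.

## 5. Concluding Remarks

Forward regression by partial likelihood screens in $O(s)$ steps from a sample of order $s\ln p$, over the whole range $B\lesssim n$. In the worst case it needs $\beta_{\min}^2$ of order $s\ln p/n$, because covariates admitted early can mask a later one.

The results have three limitations. Condition (C) forces the event probability to stay away from zero. The constants have not been optimized. Finally, the counterexample in Theorem 3(i) is established only for $s^{10}\ln^4p=o(n)$.

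## Appendix

### Preliminary lemmas

Generic constants $c,C$ do not depend on $c_0$, which is chosen last. By (E), $n\ge1/c_0$ is then large.

We generate the survival times by inversion from standard exponential variables $e^{\varepsilon_i}$, independent of the covariates and censoring times. With $V_i=\varepsilon_i-\beta_0^\top X_i$,

$$\Lambda_0(Y_i)\le e^{V_i},\quad\text{with equality if }\delta_i=1.\tag{3}$$

We also regard $\ell$ as a function of the vector $f\in\mathbb R^n$ of linear predictors. Let $k(i)=\#\{k:i\in R_k\}$. Maximizing over each $\lambda_k$ verifies the profile identity [15]

$$\ell(f)=d+\max_{\lambda_1,\dots,\lambda_d>0}\Big\{\sum_k(f_{i_k}+\ln\lambda_k)-\sum_ie^{f_i}\sum_{k\le k(i)}\lambda_k\Big\}.\tag{4}$$

The maximizer is $\lambda_k=1/\sum_{l\in R_k}e^{f_l}$. For this choice, put $H_k=\lambda_1+\dots+\lambda_k$ and $H_0=0$. The Cox–Snell residuals $w_i=e^{f_i}H_{k(i)}$ satisfy $\sum_iw_i=d$ and $\partial\ell/\partial f_i=\delta_i-w_i$.

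Call $v\in\mathcal V$ *regular* if $v=0$ or

$$\sum_i\exp\{(v^\top X_i)^2/(4K^2\|v\|_\Sigma^2)\}\le3n.$$

By (A), the summands have fourth moment at most 2. Markov's inequality for the fourth central moment of the sum shows that a fixed $v$ is regular with probability at least $1-C/n^2$.

**Lemma 1.** *If $t=1$ maximizes $t\mapsto\ell(tf)$, then $\sum_i\delta_i|\ln w_i|\le2n$ and $\sum_iw_i\ln_+w_i\le3n$.*

**Lemma 2.** *Suppose $\hat\beta_S$ exists, and let $U=\nabla\ell(\hat\beta_S)$. If the $j$th coordinate vector is regular, then $\Delta_j(S)\ge cU_j^2/n$.*

Lemmas 3–6 assume (A)–(E).

**Lemma 3.** *There is $a_0=a_0(K)\in(0,1)$ such that the following hold with probability at least $1-Ce^{-cn}$.*

*(i) We have $\max_{i,j}|X_{ij}|\le\sqrt n$ and $\sum_i(|\varepsilon_i|+e^{\varepsilon_i})\le Cn$. Also $\sum_i(v^\top X_i)^2\le Cn\|v\|_\Sigma^2$ for all $v\in\mathcal V$.*

*(ii) For each $u\in\{1,2,4,\dots\}$, the counts $n_m=\#\{k:\lfloor V_{i_k}/u\rfloor=m\}$ satisfy $\sum_m\ln n_m!\le d\ln(nu/B)+Cn$.*

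*(iii) For every $v\in\mathcal V$, at least $a_0n$ indices $k<d$ satisfy $|v^\top(X_{i_{k+1}}-X_{i_k})|\ge a_0\|v\|_*$. In particular, $d\ge a_0n$.*

**Lemma 4.** *There is an event $\Omega$ of probability at least $1-p^{-3\rho}$ on which the conclusions of Lemma 3 hold, $\hat\beta_S$ exists for all $|S|\le\rho$, and*

$$\ell(\beta_0)-\hat\ell(S)\ge cn\min(1,\|\hat\beta_S-\beta_0\|_*^2)-C\rho\ln p\ge c'n\min(1,D_S^2)-C\rho\ln p.$$

**Lemma 5.** *On $\Omega$, the following hold for all $|S|\le\rho$.*

*(i) $\|\hat\beta_S\|_*\le C$.*

*(ii) If $D_S>0$, then $\ell(\beta_0)-\hat\ell(S)\ge d\ln D_S-Cn$.*

*(iii) If $v$ is regular and supported on $\mathcal M$, $u\in\{2,4,\dots\}$ and $u\ge\|v\|$, then*

$$\ell(\beta_0)-\ell\{(\beta_0-v)/u\}\le d\ln u+Cn.$$

The logarithms in (ii) and (iii) carry the same coefficient $d$. This is what removes the effect sizes from the final constants.

**Lemma 6.** *(i) For each fixed $\beta$, $\mathrm E\exp\{\ell(\beta)-\ell(\beta_0)\}\le1$.*

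*(ii) For fixed $v$ supported on $\mathcal M$ with $\|v\|\le1$, with probability at least $1-C/n^2$,*

$$\ell(\beta_0)-\ell(\beta_0-v)\le Cn\|v\|^2+2\ln n.$$

**Lemma 7.** *In the setting of Theorem 3(i), there is a random linear functional $\zeta$ on the span of the underlying normal variables with the following properties.*

*(i) The $\zeta(\xi_l)$ and $\zeta(F_\pm)$ are independent standard normals, and $\zeta(X_0)=O_p(1)$. With probability tending to one, $\max_{0\le j\le s}|\zeta(X_j)|\le2\sqrt{\ln p}$.*

*(ii) Put $y(W)=\operatorname{cov}(W,bG+\theta X_0)+\zeta(W)$, and let $\tilde W$ be the population residual of $W$ given the covariates in $S$. Uniformly over $|S|\le4s$ and covariates $W$ outside $S$,*

$$2\Delta_W(S)=y(\tilde W)^2/\operatorname{var}(\tilde W)+o_p(1).$$

### Proofs of the main results

**Proof of Theorem 1.** Work on $\Omega$, and suppose the $s$ active coordinate vectors are regular. This costs probability at most $C/n$, and nothing if those covariates are bounded by $K$.

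Let $D_S>0$ and $U=\nabla\ell(\hat\beta_S)$. Since $U$ vanishes on $S$, concavity gives

$$\ell(\beta)-\hat\ell(S)\le\sum_{j\notin S}U_j\beta_j\quad\text{for every }\beta.\tag{5}$$

Let $A$ be a large constant. Suppose first that $D_S\ge2A$, and let $u$ be the largest power of two not exceeding $D_S/A$. Lemma 5(ii), and Lemma 5(iii) with $v=0$, give

$$\ell(\beta_0/u)-\hat\ell(S)\ge a_0n\ln A-Cn\ge n.$$

By (5), $\|U_{\mathcal M\setminus S}\|\ge nu/D_S\ge n/(2A)$.

Suppose next that $D_S<2A$ and $nD_S^2\ge C'\rho\ln p$, with $C'$ large. Lemma 4 gives $\ell(\beta_0)-\hat\ell(S)\ge cnD_S^2$. By (5), $\|U_{\mathcal M\setminus S}\|\ge cnD_S$.

In both cases, Lemma 2 yields $\sum_{j\in\mathcal M\setminus S}\Delta_j(S)\ge c_1n\min(1,D_S^2)$. In the remaining case, the right side of (2) is nonpositive if $c_2=c_1C'$. The second assertion follows from $D_S^2\ge|\mathcal M\setminus S|\beta_{\min}^2$. □

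**Proof of Theorem 2.** Relabel so that $|\beta_{01}|\ge\dots\ge|\beta_{0s}|>0$. For $0\le m\le s$, let $\beta^{(m)}$ keep the first $m$ coordinates of $\beta_0$, and put $\tau_m=\|\beta_0-\beta^{(m)}\|$.

Work on $\Omega$. Suppose that the active coordinate vectors and all $\beta_0-\beta^{(m)}$ are regular, and that Lemma 6(ii) holds for the latter whenever $\tau_m\le1$. This event has probability at least $1-C/n$.

Write $\phi(\beta)=\{\ell(\beta_0)-\ell(\beta)\}/d$, $\phi_S=\phi(\hat\beta_S)$ and $\nu=\rho\ln p/n$. By Lemmas 4–6, there is $A=A(K)\ge1$ such that

$$\begin{aligned}
&\min(1,D_S^2)\le A(\phi_S+A\nu),\qquad \ln D_S\le\phi_S+A,\\
&\phi(\beta^{(m)}/u)\le\ln u+A\quad\text{for }u\in\{2,4,\dots\},\ u\ge\tau_m,\\
&\phi(\beta^{(m)})\le A(\tau_m^2+\nu)\quad\text{if }\tau_m\le1.
\end{aligned}\tag{6}$$

Call a set $S$ with $|S|\le\rho$ *unfinished* if $\phi_S\ge4A\nu$. Define its scale by $\sigma=\sqrt{\phi_S}$ if $\phi_S\le1$, and $\sigma=e^{\phi_S-1}$ otherwise. The first line of (6) gives $D_S\le A'\sigma$, with $A'=A'(K)$.

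*Step 1: a better coefficient vector.* Let $a=e^{-A}/(4\sqrt A)$, and let $m$ be the least index with $\tau_m\le a\sigma$.

If $\sigma\ge2e^A$, let $u$ be the largest power of two not exceeding $e^{-A}\sigma$. Then $u\ge\max(2,\tau_m)$, and

$$\phi(\beta^{(m)}/u)\le\ln\sigma=\phi_S-1.$$

If $\sigma<2e^A$, let $u=1$. Then $\tau_m\le1$ and $\phi_S\ge\min(1,\sigma^2)\ge\sigma^2e^{-2A}/4$, so

$$\phi(\beta^{(m)})\le Aa^2\sigma^2+\phi_S/4\le\phi_S/2.$$

In both cases,

$$\phi_S-\phi(\beta^{(m)}/u)\ge\tfrac12\min(1,\sigma^2),\qquad u\ge c\max(1,\sigma).$$

Put $J=\{1,\dots,m\}\setminus S$. By (5) and $D_S\le A'\sigma$, the set $J$ is nonempty and $\|U_J\|\ge cn\min(1,\sigma)$. By Lemma 2, the next forward step lowers $\phi_S$ by at least $c\min(1,\sigma^2)/|J|$.

*Step 2: the size of $J$.* Since the coefficients are ordered,

$$\tau_{m-|J|}^2\le\tau_m^2+\sum_{j\in J}\beta_{0j}^2\le(a^2+A'^2)\sigma^2.$$

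Minimality of $m$ gives $\tau_{m-1}>a\sigma$. Hence, if $\sigma\in[2^r,2^{r+1})$ with $r\in\mathbb Z$,

$$1\le|J|\le N_r:=\#\{0\le j<s:\ a2^r<\tau_j\le(a+A')2^{r+1}\}.$$

Each $j$ is counted for a bounded number of values of $r$, so $\sum_rN_r\le Cs$.

*Step 3: counting.* The values of $\phi_S$ with scale in $[2^r,2^{r+1})$ form an interval of length at most $3\min(1,4^r)$. By Steps 1 and 2, the path contains at most $CN_r$ unfinished sets with such a scale.

In total it contains at most $Cs$ unfinished sets, where $C$ does not depend on $\rho$. Take $c_3\ge C$. Since $\phi_{S_k}$ is nonincreasing, $\phi_{S_\rho}<4A\nu$. Lemma 4 and (E) now give both conclusions. □

**Proof of Corollary 1.** (i) If the procedure makes at least $c_3s$ steps, use Theorem 2. Otherwise every increment at $\hat{\mathcal M}$ is below $(\eta+1/2)\ln p$, and (2) applies with $\rho=c_3s$.

(ii) Let $\rho=c_6s$ with $c_6>c_3$. By Lemma 5(i), $\|\hat\beta_S\|\le CKB\le n$ whenever $|S|=\rho$. For each such $S$, take an $n^{-3}$-net of the ball of radius $n$ in $\mathbb R^S$. These nets have at most $(3pn^4)^\rho$ points in total. By Lemma 3(i), passing to the net changes $\ell$ by at most 1.

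Lemma 6(i) and a union bound give, outside a further event of probability $1/n$,

$$\hat\ell(S_\rho)\le\ell(\beta_0)+\rho(\ln p+5\ln n)\le\ell(\beta_0)+\rho(\eta-\kappa)\ln p.$$

If $\rho$ steps were accepted, Theorem 2 would give

$$\hat\ell(S_\rho)\ge\ell(\beta_0)-c_4s\ln p+(\rho-c_3s)\eta\ln p.$$

These bounds are incompatible when $c_6\kappa>c_4+c_3\eta$. □

**Proof of Proposition 1.** A unit interval has probability at most $\min(1,K_0/\|\beta_0\|_\Sigma)$ under the law of $\beta_0^\top X$. This gives (D).

For (C), let $\|v\|_*=1$. Write $\beta_0^\top X=\|\beta_0\|_\Sigma\xi_1$ and $v^\top X=a_1\xi_1+a_2\xi_2$, with $\xi_1,\xi_2$ uncorrelated unit-variance forms. Then $a_1^2/B^2+a_2^2=1$. The vector $(\xi_1,\xi_2,\varepsilon)$ has density at most $K_0$ and mean squared norm at most 4.

Regard $V$ and $v^\top X$ as linear functions of this vector. The component of the gradient of $v^\top X$ orthogonal to the gradient of $V$ has length one. Along this direction $V$ is constant and $v^\top X$ has slope one. Applying Fubini's theorem inside the ball of radius $L$ gives, for every measurable $\psi$,

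$$\Pr\{|v^\top X-\psi(V)|\le r\}\le8K_0rL^2+4/L^2.$$

Choose $L$ and then $r$ to make this at most $\pi/2$. On $\{\delta=1\}$, $Y$ is a function of $V$. Hence the left side of (C) is at least $r^2\pi/2$. □

**Proof of Proposition 2.** Let $\Gamma$ be the expected loss of [1], and let $\beta_S^*$ minimize it over vectors supported on $S$. The conditions of [1] include $|X_j|\le K$ and $\|\beta_S^*\|_1\le L$. They also bound from below the probability of being at risk at the end of the study, and the eigenvalues of the information matrix on each $S\cup\mathcal M$ with $|S|\le\rho$.

We use two results of [1]:

- Lemma 7(i): with probability tending to one, $\max_{|S|\le\rho}\|\hat\beta_S-\beta_S^*\|\le C(\rho^2\ln p/n)^{1/4}$.
- Lemma 2(iii): $\|\beta_0-\beta^*_{\mathcal M\setminus\{j\}}\|\ge cn^{-\alpha}$ for $j\in\mathcal M$.

By the first, all $\hat\beta_S$ lie in the $l_1$ ball of radius $L+1$. Linear predictors are bounded on this ball. There the Hessians of $-\ell$ and $\Gamma$ are at least constant multiples of their values at $\beta_0$.

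The risk-set averages in $-\nabla^2\ell(\beta_0)/n$ are indexed by bounded VC classes, and their denominators stay away from zero. Uniform concentration and Hoeffding's inequality show that this matrix differs entrywise from the information matrix by at most $C\sqrt{\ln p/n}$, with probability tending to one. Likewise $\|\nabla\ell(\beta_0)\|_\infty\le C\sqrt{n\ln p}$, by Azuma's inequality as in [16]. Since $\rho^2\ln p=o(n)$, Taylor expansion with $v=\hat\beta_S-\beta_0$ gives

$$\ell(\beta_0)-\hat\ell(S)\ge cn\|v\|^2-C\sqrt{n\rho\ln p}\,\|v\|\ge c'nD_S^2-C'\rho\ln p.$$

Coordinatewise second derivatives of $-\ell$ are at most $K^2n$, so $\Delta_j(S)\ge U_j^2/(2K^2n)$. Using (5) as in Theorem 1, we obtain $\max_j\Delta_j(S)\ge cn\beta_{\min}^2-C\rho\ln p$ when $\mathcal M\not\subset S$.

Finally, compare $\beta^*_{\mathcal M\setminus\{j\}}$ with the vector obtained by setting $\beta_{0j}$ to zero. The second cited result gives

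$$cn^{-2\alpha}\le\Gamma(\beta^*_{\mathcal M\setminus\{j\}})-\Gamma(\beta_0)\le K^2\beta_{0j}^2/2.$$

Hence $\beta_{\min}^2\ge cn^{-2\alpha}$. □

**Proof of Theorem 3.** (i) Constants in this proof depend only on $g$.

*Step 1: the design.* For coefficients $u_j$ and $v_l$, put $t_\pm=\sum_{l\in I_\pm}v_l$. The variance of $\sum u_jX_j+\sum v_lZ_l$ is

$$\|v\|^2+\gamma^2(t_+^2+t_-^2)+\{u_0+\gamma(t_+-t_-)\}^2+\sum_{j=1}^s\{u_j+\gamma a(t_++t_-)\}^2.$$

Since $a^2s=O(1)$, this is at least $c(\|u\|^2+\|v\|^2)$. If $v$ has $k$ nonzero entries, it is at most $C(1+k/s)(\|u\|^2+\|v\|^2)$. Thus (A) and (B) hold, and Proposition 1 gives (C) and (D).

We have $|\mu_-|\le2$ and $\mu_+\le\sqrt{2\ln p}$. Splitting $I_+$ into $s$ blocks and averaging their maxima gives $\mu_+\ge c\sqrt{\ln p}$. Hence $\theta^2\asymp s\ln p$ and $n\|\beta_0\|_\Sigma^2\asymp s^3\ln p$.

Lemma 7 uses only these facts. From now on, work on an event of probability tending to one where its error is uniformly $o(1)$, $\max_l|\zeta(\xi_l)|\le\sqrt{2\ln p}$, and $|\zeta(X_j)|,|\zeta(F_\pm)|\le2\sqrt{\ln p}$.

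*Step 2: the increments.* Suppose $S$ omits $X_0$, omits $r\ge1$ of $X_1,\dots,X_s$, and contains $k_\pm<2s$ decoys from $I_\pm$, with $|S|\le4s$. Let $G_r$ be the sum of those $r$ covariates. Let $\bar\xi_\pm$ be the average of $\xi_l$ over the selected decoys in $I_\pm$. Define

$$\pi_\pm=\frac{k_\pm\gamma^2}{1+k_\pm\gamma^2},\quad P=1+\pi_++\pi_-,\quad\Theta_\pm=aG_r\pm X_0,\quad Q_\pm=\pi_\pm(\Theta_\pm+F_\pm+\bar\xi_\pm/\gamma).$$

Terms with a factor $\pi_\pm$ are zero when $k_\pm=0$.

For the unselected variables, conditioning on $S$ amounts to observing the selected $X_j$ and $Q_\pm$. The latter measure $\Theta_\pm$ with independent errors of precision $\pi_\pm$. So the conditional precision matrix of $(G_r,X_0)$ is

$$\begin{pmatrix}1/r+a^2(\pi_++\pi_-)&a(\pi_+-\pi_-)\\ a(\pi_+-\pi_-)&P\end{pmatrix}.$$

It follows that $v_r:=\operatorname{var}(\tilde G_r)\asymp r$, and

$$\operatorname{cov}(\tilde X_0,G)=-v_ra(\pi_+-\pi_-)/P,\qquad\operatorname{cov}(\tilde\Theta_\pm,G)=v_ra(1+2\pi_\mp)/P.$$

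If $W$ is linear in $(G_r,X_0)$, its conditional mean is $\sum_\pm\operatorname{cov}(\tilde W,\tilde\Theta_\pm)Q_\pm$. The coefficients are $O(1)$ for $W=X_0$ and $W=\Theta_\pm$. An omitted $X_j$ with $j\ge1$ has the same conditional mean as $G_r/r$, so its coefficients are $O(s^{-1/2})$, and $\operatorname{cov}(\tilde X_j,G)=v_r/r$. An unselected decoy has residual

$$\tilde Z_l=\xi_l+\gamma(1-\pi_\pm)(\tilde\Theta_\pm+F_\pm)-\pi_\pm\bar\xi_\pm.$$

Thus $\tilde X_j$ and $\tilde Z_l$ have variance $1+O(1/s)$, and $\operatorname{var}(\tilde X_0)\ge1/3$.

The functional $y(W)-b\operatorname{cov}(W,G)$ is $O(\sqrt{s\ln p})$ at $X_0$, $\Theta_\pm$ and $Q_\pm$. It is therefore $O(\sqrt{s\ln p})$ at $\tilde X_0$, and $O(\sqrt{\ln p})$ at $\tilde X_j$ and $\tilde Z_l$. For $\Psi(W)=r\sqrt{2\Delta_W(S)}/(bv_r)$, Lemma 7 gives

$$\Psi(X_j)=1+O(1/s),\qquad\Psi(Z_l)=\frac rsh_\pm+O(1/s),\qquad\Psi(X_0)=O\big(\sqrt s\,|\pi_+-\pi_-|+s^{-1/2}\big),$$

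where

$$h_\pm=(1+g)(1-\pi_\pm)(1+2\pi_\mp)/P\le4,\qquad h_+-h_-=3(1+g)(\pi_--\pi_+)/P.$$

*Step 3: the path.* A decoy can be selected only if $r\ge s/5$. Also $|\pi_+-\pi_-|\asymp|k_+-k_-|/s$. So there is an integer constant $A_0$ such that a group leading by $A_0$ is not selected.

While $|k_+-k_-|\le A_0$, we have $\Psi(X_0)=O(s^{-1/2})$, so $X_0$ is not selected. Moreover,

$$h_\pm=\frac{1+g}{1+gk_\pm/s}+O(1/s).$$

For a large integer constant $A_1$, a group with $k_\pm\ge s+A_1$ therefore loses to the omitted $X_j$. If $r=s$, a group with $k_\pm\le s-A_1$ beats them.

By induction the path reaches $r=0$, with $k_\pm=s+O(1)$ and without $X_0$. Each step gains at least $cb^2\gg\ln p$, so the stopping rule accepts it.

Within a group, the residual variances are equal, and $y(\tilde Z_l)$ is a common term plus $\zeta(\xi_l)$. When the group is selected, these values of $y$ exceed $cb$. Hence the chosen $\zeta(\xi_l)$ is within $o(1/b)$ of the largest remaining one. It follows that $\zeta(\bar\xi_\pm)$ is within $o(1/b)$ of the average of the $k_\pm$ largest values in the group.

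The average of the $s$ largest coordinates of a vector is $s^{-1/2}$-Lipschitz. Gaussian concentration therefore gives

$$\zeta(\bar\xi_\pm)=\mu_\pm+O_p\big(s^{-1/2}+\sqrt{\ln p}/s\big).$$

*Step 4: stopping.* At $r=0$, we have $\tilde X_0=X_0-(Q_+-Q_-)/P$ and $\pi_\pm=g/(1+g)+O(1/s)$. By the choice of $\theta$,

$$y(\tilde X_0)=\frac1P\Big\{\theta-\frac{\pi_+\zeta(\bar\xi_+)-\pi_-\zeta(\bar\xi_-)}{\gamma}\Big\}+O_p(1)=O_p\big(1+\sqrt{\ln p/s}\big)=o_p(\sqrt{\ln p}).$$

Now $\tilde\Theta_\pm=\pm\tilde X_0$. The formula for $\tilde Z_l$ gives $\operatorname{var}(\tilde Z_l)\ge1$ and, uniformly in $l$,

$$|y(\tilde Z_l)|\le\{1+g+o_p(1)\}\sqrt{2\ln p}.$$

All increments are thus below $\eta\ln p$ with probability tending to one. The procedure stops with $3s+O(1)$ covariates and without $X_0$.

(ii) Conditions (A) and (B) are immediate, and Proposition 1 gives (C) and (D). Since $\ell\le0$,

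$$\max_j\Delta_j(\{1\})\le-\ell(b,0,\dots,0)\le\sum_{i\ne l}I(Y_i<Y_l)\ln\{1+e^{b(X_{l1}-X_{i1})}\}.$$

Each summand has mean $\mathrm E\{\ln(1+e^x)/(1+e^{x+z})\}$, where $x\sim N(0,2b^2)$ and $z\sim N(0,2)$ are independent. The Lebesgue integral of this ratio over $x$ is at most $Ce^{|z|}$, and $x$ has density at most $1/b$. So the sum has mean $O(n^2/b)=o(n)$. □

### Proofs of the lemmas

**Proof of Lemma 1.** Ignore subjects with $k(i)=0$, since they have $w_i=\delta_i=0$. Using $\lambda_k\sum_{l\in R_k}e^{f_l}=1$,

$$\sum_i\delta_i\ln H_{k(i)}=\sum_ie^{f_i}\sum_{k\le k(i)}\lambda_k\ln H_k\ge\sum_ie^{f_i}\int_0^{H_{k(i)}}\ln x\,dx=\sum_iw_i\ln H_{k(i)}-d.$$

The hypothesis gives $\sum_i(w_i-\delta_i)f_i=0$. Combining the two relations,

$$\sum_i(w_i-\delta_i)\ln w_i\le d.$$

For $w>0$ and $\delta\in\{0,1\}$, the quantity $(w-\delta)\ln w$ is at least $\delta|\ln w|-1$. It is also at least $w\ln_+w-w-1$. Sum each inequality and use $\sum_iw_i=d\le n$. □

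**Proof of Lemma 2.** Let $f_i=\hat\beta_S^\top X_i$ and $x_i=X_{ij}/(4K)$, so that $\sum_ie^{4x_i^2}\le3n$. Let $|\theta|\le1/2$ and $a=\theta^2$. We first show that, for $w>0$ and real $x$,

$$w^{1-a}e^{\theta x}-w(1+\theta x)\le C\theta^2(w\ln_+w+e^{4x^2}).$$

With $z=\theta x-a\ln w$, the left side equals $w(e^z-1-z)-aw\ln w$. The last term is at most $a/e$. Also,

$$e^z-1-z\le e^{z_+}\min(z^2,|z|)\le\theta^2e^{z_+}(4x^2+2|\ln w|).$$

There are three cases, and each gives the claim:

- If $\ln w\ge x^2$, then $z\le\theta x-\theta^2x^2\le1/4$.
- If $0\le\ln w<x^2$, then $we^{z_+}\le e^{x^2+|x|/2}$.
- If $w<1$, then $we^{z_+}\le w^{3/4}e^{|x|/2}$.

Now apply (4) to $(1-a)f+\theta x$, with $\lambda_k'=(1-a)\lambda_kH_k^{-a}$. By concavity, $\lambda_1'+\dots+\lambda_k'\le H_k^{1-a}$. Therefore

$$\Delta_j(S)\ge d\ln(1-a)-a\sum_i\delta_i\ln w_i+\theta\sum_i(\delta_i-w_i)x_i-\sum_i\{w_i^{1-a}e^{\theta x_i}-w_i(1+\theta x_i)\}.$$

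By Lemma 1, this is at least $\theta U_j/(4K)-Cn\theta^2$. The inequality $w|x|\le w\ln_+w+e^{|x|}$ gives $|U_j|\le Cn$. We may thus take $\theta=cU_j/n$ with $c$ small. □

**Proof of Lemma 3.** The set $\mathcal V$ is a union of at most $p^\rho$ coordinate subspaces of dimension at most $2\rho$.

(i) The first two claims follow from a union bound and Chernoff's inequality. For fixed $v$ with $\|v\|_\Sigma=1$, (A) gives

$$\Pr\Big\{\sum_i(v^\top X_i)^2>2K^2n\Big\}\le(2/e^2)^n.$$

Apply this to $1/2$-nets of the unit spheres of the subspaces, which have at most $5^{2\rho}p^\rho$ points in total.

(ii) The claim is trivial for $u>B$. Otherwise put $\mu=nu/B\ge1$. Let $m_i$ count the subjects $l<i$ with $\lfloor V_l/u\rfloor=\lfloor V_i/u\rfloor$. By (D) and the independence of $\varepsilon$ and $X$, each bin has probability at most $Ku/B$. Successive conditioning gives

$$\mathrm E\prod_i(1+m_i/\mu)\le(1+K)^n.$$

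The product is at least $\mu^{-d}\prod_mn_m!$. Markov's inequality and a union bound over at most $n$ values of $u$ prove the claim.

(iii) Fix $v=t\beta_0+g$ with $t^2+\|g\|_\Sigma^2=\|v\|_*^2=1$. By (3), on $\{\delta=1\}$,

$$v^\top X=Z-t\ln\Lambda_0(Y),\qquad Z=g^\top X+t\varepsilon.\tag{7}$$

Here $\mathrm EZ^2\le2$ and $\mathrm EZ^4\le C$. Let $Z'$ be a conditionally independent copy of $Z$ given $(Y,\delta)$. By (C), $\mathrm E\,\delta(Z-Z')^2\ge2/K^2$. Put

$$q(y)=\tfrac12\Pr(|Z-Z'|\ge1/K\mid Y=y,\delta=1).$$

The Paley–Zygmund inequality gives $\mathrm E\,\delta q(Y)\ge c$. By Hoeffding's inequality, $\sum_i\delta_iq(Y_i)\ge cn/2$ except with probability $e^{-c'n}$.

Condition on all $(Y_i,\delta_i)$ and reveal $X_{i_1},X_{i_2},\dots$ in order. These vectors are conditionally independent. Given the past, the event

$$|v^\top(X_{i_{k+1}}-X_{i_k})|\ge1/(2K)$$

has probability at least $q(Y_{i_{k+1}})$. By Azuma's inequality, at least $cn$ of these events occur, except with probability $Ce^{-c'n}$.

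To make this uniform, note that $\|v\|_*\le1$ implies $\|v\|\le KB\le n$. Taking Euclidean $n^{-3}$-nets within each subspace, any subset of $\{v\in\mathcal V:\|v\|_*\le1\}$ has a net of at most $p^{11\rho}$ points. On the event in (i), passing to the net changes $v^\top X_i$ and $\|v\|_*$ by at most $n^{-2}$, and $\ell$ by at most $2/n$. A union bound over a net of $\{\|v\|_*=1\}$ finishes the proof. □

The remaining proofs use two facts.

*Gaps.* If $z_1\le\dots\le z_d$ and $\sum_k|z_k|\le CnB$, then

$$\#\{k:z_{k+1}-z_k>a\}\le C'\sqrt{nB/a}\le C'n\sqrt{c_0/a}.\tag{8}$$

Indeed, at most $2CnB/L$ consecutive pairs have a member outside $[-L,L]$. At most $2L/a$ of the others have a gap above $a$. Now optimize over $L$.

*Exponential martingales.* The counting process $N_i$ of subject $i$ has compensator $d\Lambda_i=I(Y_i\ge t)e^{\beta_0^\top X_i}d\Lambda_0$. For fixed $v$, put $h_i=v^\top X_i$. While the risk set is nonempty, define

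$$q_i(t)=e^{h_i}\,\frac{\sum_lI(Y_l\ge t)e^{\beta_0^\top X_l}}{\sum_lI(Y_l\ge t)e^{\beta_0^\top X_l+h_l}}.$$

Then $\sum_i(q_i-1)d\Lambda_i=0$ and $\sum_i\int\ln q_i\,dN_i=\ell(\beta_0+v)-\ell(\beta_0)$. The stochastic exponential of $\sum_i\int(q_i^x-1)(dN_i-d\Lambda_i)$ is a nonnegative local martingale [17]. So, for real $x$,

$$\mathrm E\exp\Big[x\{\ell(\beta_0+v)-\ell(\beta_0)\}-\sum_i\int(q_i^x-1)\,d\Lambda_i\Big]\le1.\tag{9}$$

**Proof of Lemma 4.** Put $\mathcal H(v)=\sum_i\int(\sqrt{q_i}-1)^2d\Lambda_i$. Since $\sum_i(q_i-1)d\Lambda_i=0$, it equals $-2\sum_i\int(\sqrt{q_i}-1)d\Lambda_i$. Apply (9) with $x=1/2$ on the net of $\{v\in\mathcal V:\|v\|_*\le1\}$. With probability at least $1-p^{-4\rho}$, every net point satisfies

$$\ell(\beta_0+v)-\ell(\beta_0)\le-\mathcal H(v)+30\rho\ln p.$$

Let $\Omega$ be the intersection of this event with that of Lemma 3.

Consider the pairs $(i,l)=(i_k,i_{k+1})$ supplied by Lemma 3(iii). Discard those with $\min(\varepsilon_i,\varepsilon_l)<-L$ or $V_l-V_i>1$. We have $\sum_i|\varepsilon_i|\le Cn$ and $\sum_i|V_i|\le CnB$. By (8), at least $a_0n/2$ pairs remain if $L$ is large and $c_0$ is small.

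Both members of a remaining pair are at risk on $[0,Y_i]$. By (3),

$$\Lambda_0(Y_i)\min(e^{\beta_0^\top X_i},e^{\beta_0^\top X_l})\ge e^{-L-1}.$$

Since $q_i/q_l=e^{h_i-h_l}$, throughout that interval

$$(\sqrt{q_i}-1)^2+(\sqrt{q_l}-1)^2\ge c\min\{1,(h_i-h_l)^2\}\ge c'\|v\|_*^2.$$

Each subject lies in at most two pairs, so $\mathcal H(v)\ge cn\|v\|_*^2$. Passing from the net to the ball,

$$\ell(\beta_0)-\ell(\beta_0+v)\ge cn\|v\|_*^2-C\rho\ln p\qquad(v\in\mathcal V,\ \|v\|_*\le1).$$

By (E) and concavity, the left side is at least $cn\|v\|_*/2$ when $\|v\|_*\ge1$. This proves that $\hat\beta_S$ exists and gives the first inequality of the lemma. The second follows from (B), because

$$\|\hat\beta_S-\beta_0\|_*^2\ge\min_t\{(1+t)^2D_S^2/K^2+t^2\}=\frac{D_S^2}{K^2+D_S^2}.\qquad\square$$

**Proof of Lemma 5.** (i) Suppose $R=\|\hat\beta_S\|_*\ge1$, and let $f_i=\hat\beta_S^\top X_i$. The sequence $\ln H_k=\ln w_{i_k}-f_{i_k}$ is increasing. Lemmas 1 and 3(i) give $\sum_k|\ln H_k|\le CnBR$. By (8), at most $a_0n/2$ of its gaps exceed $a_0R/2$.

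By Lemma 3(iii), at least $a_0n/2$ indices then satisfy $|\ln w_{i_{k+1}}-\ln w_{i_k}|\ge a_0R/2$. These absolute differences sum to at most $4n$ by Lemma 1. Hence $R\le16/a_0^2$.

For (ii) and (iii), put $L_0=d\ln(B/n)$.

*Upper bound.* We claim that, for $g\in\mathcal V$, real $t$ and $0<u\le KB$,

$$\ell(t\beta_0+g)\le L_0-d\ln u+Cn(1+|t|u+\|g\|_\Sigma).\tag{10}$$

Partition the events into blocks according to $m=\lfloor\beta_0^\top X_i/u\rfloor$, and let $d_m$ be the block sizes. Restricting each risk set to events of the same block can only increase $\ell$.

In block $m$, let $z_1,\dots,z_{d_m}$ be the linear predictors minus $tum$, in time order. Let $\bar z_k$ be the mean of $z_k,\dots,z_{d_m}$. By Jensen's inequality, the block contributes at most

$$-\ln d_m!+\sum_k(z_k-\bar z_k).$$

Hardy's inequality gives $\sum_k\bar z_k^2\le4\sum_kz_k^2$. Each $|z_k|$ is at most $|t|u+|g^\top X_i|$ for the corresponding subject $i$. By Cauchy–Schwarz and Lemma 3(i), the terms $z_k-\bar z_k$ over all blocks total at most $Cn(|t|u+\|g\|_\Sigma)$.

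Next use $d_m!\ge x_m^{d_m}e^{-x_m}$ with $x_m=(nu/B)e^{-|m|u/B}$. We have $\sum_mx_m\le(K+2)n$ and

$$\sum_md_m|m|u/B\le\sum_i(|\beta_0^\top X_i|+u)/B\le Cn.$$

Thus $\sum_m\ln d_m!\ge d\ln(nu/B)-Cn$, which proves (10).

*Lower bound.* Let $(v,u)$ be as in (iii), or let $(v,u)=(0,1)$. The linear predictors of $(\beta_0-v)/u$ are $z_i-V_i/u$, where $z_i=(\varepsilon_i-v^\top X_i)/u$.

In (4), take $\lambda_k=e^m/n_m$ when $\lfloor V_{i_k}/u\rfloor=m$. By (3), $k\le k(i)$ implies $V_{i_k}\le V_i$. Hence $\sum_{k\le k(i)}\lambda_k\le2e^{V_i/u}$, and

$$\ell\{(\beta_0-v)/u\}\ge-\sum_mn_m\ln n_m-\sum_i|z_i|-2\sum_ie^{z_i}.$$

The last two sums are $O(n)$. For $(v,u)=(0,1)$ this is Lemma 3(i). For $u\ge2$, use also regularity, $\|v\|_\Sigma\le Ku$, and $e^{z_i}\le1+e^{\varepsilon_i}+e^{2|v^\top X_i|/u}$. Since $n_m\ln n_m\le\ln n_m!+n_m$, Lemma 3(ii) gives

$$\ell\{(\beta_0-v)/u\}\ge L_0-d\ln u-Cn.\tag{11}$$

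Taking $u=1$ in (10) and (11) shows that $|\ell(\beta_0)-L_0|\le Cn$. So (11) proves (iii).

By (i), $\hat\beta_S=t\beta_0+g$ with $\|g\|_\Sigma\le C$. The coordinates in $\mathcal M\setminus S$ give $|t|D_S\le\|g\|\le KC$. Now (10) with $u=D_S\le KB$ proves (ii). □

**Proof of Lemma 6.** Part (i) is (9) with $x=1$.

For (ii), apply (9) to $-v$ with $x=-1$. Under any probability weights, and with $h'$ an independent copy of $h$,

$$\mathrm Ee^h\,\mathrm Ee^{-h}=\mathrm E\cosh(h-h')\le\mathrm E\cosh(2h).$$

Use this with weights proportional to $d\Lambda_i$. Since $\Lambda_i(\infty)\le e^{\varepsilon_i}$ and $0<\|v\|\le1$ without loss of generality,

$$\sum_i\int(q_i^{-1}-1)\,d\Lambda_i\le\sum_ie^{\varepsilon_i}\{\cosh(2h_i)-1\}\le\|v\|^2\sum_ie^{\varepsilon_i}\cosh(2v^\top X_i/\|v\|).$$

The summands of the last sum have bounded fourth moments. That sum is therefore at most $Cn$ with probability at least $1-C/n^2$. Markov's inequality in (9), at level $n^2$, completes the proof. □

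**Proof of Lemma 7.** Let $\omega=\|\beta_0\|_\Sigma$, $e_n=s^2\ln p/\sqrt n$ and $\mathcal I(\beta)=-\nabla^2\ell(\beta)$. Then $n\omega^2\asymp s^3\ln p$ and $e_nn\omega^2\to0$.

Let $\Pr_0$ be the law of the data when all coefficients are zero. Under $\Pr_0$, the order of failure is independent of the covariates. For $\|v\|_\Sigma=1$, the quantity $v^\top\mathcal I(0)v$ is then a nonnegative quadratic form in $n$ standard normals. Its matrix has trace $n-O(\ln n)$ and norm at most $1+\ln n$.

Such a form, with matrix $A$, deviates from its mean by more than $2\|A\|_F\sqrt x+2\|A\|x$ with probability at most $2e^{-x}$ [18]. Take $x=s^4\ln p$ and use $1/4$-nets. Outside an event $\mathcal E$ with $\Pr_0(\mathcal E)\le e^{-x/2}$,

$$v^\top\mathcal I(0)v=n\|v\|_\Sigma^2\{1+O(e_n)\}\quad\text{for all }5s\text{-sparse }v.$$

The Kullback–Leibler divergence of the true law from $\Pr_0$ is $n(e^{\omega^2/2}-1)\le n\omega^2$. By data processing, $\Pr(\mathcal E)\le2(n\omega^2+\ln2)/x\to0$.

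With probability tending to one, all observed covariates are $O(\sqrt{\ln p})$. Then $\max_i|\beta^\top X_i|=O(e_n)$ for every $5s$-sparse $\beta$ with $\|\beta\|_\Sigma\le10\omega$. The risk-set weights at such a $\beta$ are within a factor $1+O(e_n)$ of uniform. So the last display also holds for $\mathcal I(\beta)$.

We have $\nabla\ell(0)=\sum_iz_iX_i$, where the $z_i=1-w_i$ depend only on the ranks and satisfy $\|z\|^2=n-\sum_{k\le n}1/k$. Define

$$y(W)=\sum_iz_iW_i/\|z\|,$$

and define $\zeta$ by the formula in the lemma. Variables uncorrelated with $W_*=\beta_0^\top X/\omega$ are independent of the outcomes. On them, $y=\zeta$ is exactly a centered Gaussian process with the same covariance as the variables themselves.

The martingale $\beta_0^\top\nabla\ell(\beta_0)$ has variance at most $n\omega^2$. Integrating the Hessian from $0$ to $\beta_0$ gives $y(W_*)=\sqrt n\,\omega+O_p(1)$, that is, $\zeta(W_*)=O_p(1)$. Decomposing each variable along $W_*$ proves (i).

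Let $M_S$ be the maximum of $y(W)$ over unit-variance $W$ in the span of $S$, with $M_\emptyset=0$. By (i) and the lower eigenvalue bound, with probability tending to one,

$$M_S\le\sqrt n\,\omega+C\sqrt{s\ln p}\le2\sqrt n\,\omega\qquad(|S|\le5s).$$

For $\beta$ supported on $S$ with $\|\beta\|_\Sigma\le10\omega$,

$$\ell(\beta)-\ell(0)=\|z\|\,y(\beta^\top X)-\tfrac n2\|\beta\|_\Sigma^2\{1+O(e_n)\}.$$

This is negative on the boundary of that ball, so by concavity the maximizer lies inside. Therefore, uniformly in $S$,

$$2\{\hat\ell(S)-\ell(0)\}=M_S^2+O(e_nn\omega^2)=M_S^2+o(1).$$

Adding a covariate $W$ to $S$ increases $M_S^2$ by $y(\tilde W)^2/\operatorname{var}(\tilde W)$. This proves (ii). □

## References

[1] H. G. Hong, Q. Zheng, Y. Li, Forward regression for Cox models with high-dimensional covariates, Journal of Multivariate Analysis 173 (2019) 268–290.

[2] H. Wang, Forward regression for ultra-high dimensional variable screening, Journal of the American Statistical Association 104 (2009) 1512–1524.

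[3] C.-K. Ing, T. L. Lai, A stepwise regression method and consistent model selection for high-dimensional sparse linear models, Statistica Sinica 21 (2011) 1473–1513.

[4] D. Kozbur, Sharp convergence rates for forward regression in high-dimensional sparse linear models, arXiv:1702.01000 (2017).

[5] S. Shalev-Shwartz, N. Srebro, T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, SIAM Journal on Optimization 20 (2010) 2807–2832.

[6] T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, IEEE Transactions on Information Theory 57 (2011) 6215–6221.

[7] E. R. Elenberg, R. Khanna, A. G. Dimakis, S. Negahban, Restricted strong convexity implies weak submodularity, The Annals of Statistics 46 (2018) 3539–3568.

[8] R. Somani, C. Gupta, P. Jain, P. Netrapalli, Support recovery for orthogonal matching pursuit: upper and lower bounds, Advances in Neural Information Processing Systems 31 (2018).

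[9] C.-T. Lin, Y.-J. Cheng, C.-K. Ing, Greedy variable selection for high-dimensional Cox models, Statistica Sinica 33 (2023) 1697–1719.

[10] S. Mendelson, Learning without concentration, Journal of the ACM 62 (2015), Article 21.

[11] S. van de Geer, Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes, The Annals of Statistics 23 (1995) 1779–1801.

[12] J. Chen, Z. Chen, Extended Bayesian information criteria for model selection with large model spaces, Biometrika 95 (2008) 759–771.

[13] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures & Algorithms 30 (2007) 307–358.

[14] D. Foster, H. Karloff, J. Thaler, Variable selection is hard, Proceedings of the 28th Conference on Learning Theory (2015).

[15] S. Johansen, An extension of Cox's regression model, International Statistical Review 51 (1983) 165–174.

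[16] J. Huang, T. Sun, Z. Ying, Y. Yu, C.-H. Zhang, Oracle inequalities for the lasso in the Cox model, The Annals of Statistics 41 (2013) 1142–1165.

[17] P. K. Andersen, Ø. Borgan, R. D. Gill, N. Keiding, Statistical Models Based on Counting Processes, Springer, New York, 1993.

[18] B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, The Annals of Statistics 28 (2000) 1302–1338.
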